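# Policy Teaching with a Margin: The Limits of Dynamics Poisoning against Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an attacker who poisons the transition dynamics of a Markov decision process so that a target policy earns more average reward than every other policy. Earlier work takes the required margin as an input. We ask for the largest margin $\epsilon^*$ that can be taught, and for how much of it an efficient attacker can obtain. For mixing environments, and for all discounted ones, we give a polynomial-time attack with margin $\Omega((\epsilon^*)^2)$, with a constant independent of the numbers of states and actions. The exponent $2$ is optimal unless P = NP, even with two actions and an environment that mixes almost in one step. We also show that deciding whether a prescribed margin can be taught is complete for the existential theory of the reals. This settles the complexity of feasibility for the dynamics poisoning problem of Rakhsha et al. (2020). The same proof shows that designing a Markov chain with given upper bounds on its mean hitting times is complete for this class.

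## 1. Introduction

In an environment poisoning attack, an adversary alters the environment of a reinforcement learning (RL) agent so that the agent adopts a policy of the adversary's choice. Rakhsha et al. (2020) require this target policy to be *$\epsilon$-robust optimal*: its average reward must exceed that of every other deterministic policy by at least $\epsilon$. The margin measures the strength of the attack. Any planner with error below $\epsilon$ must return the target, and their bound on the mistakes of a learning agent scales with $1/\epsilon$.

Poisoning rewards can produce any margin, but poisoning transitions cannot. For transitions, Rakhsha et al. give a sufficient condition for feasibility, a convex program for attacks that leave the target's own transitions unchanged, and a heuristic for the general problem. In their simulations, dynamics attacks stop succeeding at about $\epsilon=0.85$. This paper is about that threshold: how large can it be, and how close to it can an efficient attacker get?

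### 1.1 Overview of Results and Contributions

We describe our results along three dimensions and compare each with existing work.

**Size of the margin.** Existing bounds concern the cost of an attack at a given margin (Ma et al., 2019; Rakhsha et al., 2020; 2021). We bound the margin itself. In an environment with $n$ states and fixed mixing parameters it is $O(1/n)$, and our bound is asymptotically exact (Theorem 1).

**Margin of an efficient attack.** We know of no earlier guarantee relative to the best possible margin $\epsilon^*$. Our main result determines the optimal exponent of such a guarantee. A margin of order $(\epsilon^*)^2$ can be obtained in polynomial time (Theorem 2). Obtaining $(\epsilon^*)^{2-\theta}$ is NP-hard for every $\theta>0$ (Theorem 3).

**Feasibility of a prescribed margin.** Mohammadi et al. (2023) prove NP-hardness of feasibility for an attacker who acts through a second agent, and note that the complexity of direct transition poisoning had not been analyzed. In their model, the instance specifies which transitions the attacker can choose. A direct attacker can send probability to any state, so a reduction must enforce all structure through the margin. We prove that feasibility is $\exists\mathbb R$-complete, and that successful attacks may need algebraic numbers of arbitrarily high degree (Theorem 4).

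The results extend to discounted rewards. They also imply that the cost of the joint attack on rewards and transitions (Rakhsha et al., 2021), which is always feasible, is NP-hard to approximate within exponential factors.

## 2. Environment and RL Agent

### 2.1 Environment, Policy, and Optimality Criteria

The environment is a Markov decision process (MDP) $(S,A,R,P)$ with $n=|S|$ states and at least two actions. Rewards lie in $[0,1]$ unless stated otherwise, and policies are deterministic. The MDP is *ergodic*: each policy $\pi$ induces an irreducible chain. We write $\mu^\pi$ for its stationary distribution and $\rho^\pi=\sum_s\mu^\pi(s)R(s,\pi(s))$ for its average reward. Mixing is measured by
$$\alpha=\min_{s,a,s',a'}\sum_x\min\{P(s,a,x),P(s',a',x)\},$$
so that $1-\alpha$ is the Hajnal measure of $P$.

We write $e_s$ for the point mass at $s$. For a distribution $p$ and a function $f$ on $S$, we write $pf=\sum_xp(x)f(x)$ and $sp(f)=\max f-\min f$.

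### 2.2 RL Agent

The agent receives the poisoned MDP and selects an optimal or nearly optimal policy. We make no assumption about its algorithm.

## 3. Attack Model and Problem Formulation

Quantities of the original MDP carry an overline. The attacker knows this MDP and has a target policy $\pi_\dagger$. Fix a rational $\delta\in(0,1)$. Following Rakhsha et al. (2020), an *attack* is a kernel $P$ with $P\ge\delta\overline P$ entrywise. Equivalently,
$$P=\delta\overline P+\gamma X,\qquad \gamma=1-\delta,$$
where $X$ is an arbitrary transition kernel. Every attack preserves ergodicity and has $\alpha\ge\beta$, where
$$\beta=\delta\,\overline\alpha .$$

**Goal of the attack.** The *margin* of an attack is $\rho^{\pi_\dagger}-\max_{\pi\ne\pi_\dagger}\rho^\pi$, evaluated under $P$. We define $\epsilon^*$ as the largest margin of any attack. The maximum exists by compactness.

**Cost of the attack.** Problem (P2) of Rakhsha et al. (2020) minimizes a norm of $P-\overline P$ over attacks with margin at least $\epsilon$. It is feasible exactly when $\epsilon\le\epsilon^*$, whichever norm is used.

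In computational statements, all input numbers are rational and written in binary.

## 4. Attacks with a Guaranteed Margin

### 4.1 Overview of the Approach

For $a\ne\pi_\dagger(s)$, the *neighbor* $\pi_\dagger\{s;a\}$ plays $a$ in state $s$ and follows $\pi_\dagger$ elsewhere. Let $\mu^{s,a}$ be its stationary distribution. By Lemma 1 of Rakhsha et al. (2020), an attack has margin at least $\epsilon>0$ if and only if every neighbor loses at least $\epsilon$. The loss of a neighbor is
$$\rho^{\pi_\dagger}-\rho^{\pi_\dagger\{s;a\}}=\mu^{s,a}(s)\cdot\Delta(s,a),\tag{1}$$
where $\Delta(s,a)=V^{\pi_\dagger}(s)-Q^{\pi_\dagger}(s,a)$ is the *action gap* (see Appendix C).

The attacker therefore has two tasks: make each deviation costly, and make each state frequently visited. The first task alone reduces to linear programming. The difficulty is that redirecting visits also changes the values.

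### 4.2 An Upper Bound on the Margin

Some state is visited at most a $1/n$ fraction of the time. In a mixing environment, a deviation there has little effect.

**Theorem 1.** *If $\overline\alpha>0$, then $\epsilon^*\le 1/(\beta n)$. For all $n\ge2$, $\delta\in(0,1)$ and $\overline\alpha\in(0,1]$, there is a two-action instance with*
$$\epsilon^*\ge\frac{1-(1-\beta)^n}{\beta n}.$$

### 4.3 An Efficient Attack

Our attack has two steps. First, it approximately minimizes $\sum_s1/\Delta(s)$, where $\Delta(s)=\min_{a\neq\pi_\dagger(s)}\Delta(s,a)$. Second, it diverts a little probability from every transition and distributes it in inverse proportion to these gaps. This weighting avoids any loss depending on $n$.

**Theorem 2.** *There is a polynomial-time algorithm that, given an instance with $\overline\alpha>0$ and $\epsilon^*>0$, returns an attack with margin at least*
$$\frac{\gamma\beta^4}{8}\,(\epsilon^*)^2 .$$

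The square arises from the two factors in (1). The gaps may be as small as $\epsilon^*$, and then only about $\epsilon^*$ probability can safely be diverted. Appendix D proves Theorems 1 and 2.

## 5. Limits of Efficient Attacks

### 5.1 Overview of the Approach

We use two reductions. In the first, the action gaps restrict the value function, and the value function restricts how often one state can be visited. In the second, the value function is constant and the margin constraints become upper bounds on hitting times. Both work for every $\delta$, with $\overline\alpha$ arbitrarily close to $1$.

### 5.2 The Exponent Two Is Optimal

**Theorem 3.** *Fix rational $\delta,\kappa,\theta\in(0,1)$. Given an instance and a number $\epsilon\in(0,2^{-\sqrt n}]$, it is NP-hard to distinguish*
$$\epsilon^*\ge\epsilon\qquad\text{from}\qquad 0<\epsilon^*\le\epsilon^{2-\theta}.$$
*This holds for instances with two actions, strictly positive transition probabilities, and $\overline\alpha\ge\kappa$.*

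The margin of a given attack is computable from its neighbors. Applying the theorem with $\theta/2$ therefore rules out a polynomial-time guarantee of $(\epsilon^*)^{2-\theta}/\mathrm{poly}(n)$, unless P = NP.

The proof is in Appendix E. The instance has a restart state whose value must be of order $\eta$, for a small $\eta$, and a top state of value about $1$ whose action gap is at most $2\eta$. A direct jump to the top can have probability only $O(\eta)$, which gives a margin of order $\eta^2$. A ladder of states with geometrically increasing values carries far more probability and gives a margin of nearly $\eta$. The usable rungs must form an independent set in a given graph, and each missing rung costs a large constant factor.

### 5.3 Attaining a Prescribed Margin

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

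**Theorem 4.** *Fix rational $\delta,\kappa\in(0,1)$. Given an instance and $\epsilon>0$, deciding whether $\epsilon^*\ge\epsilon$ is $\exists\mathbb R$-complete, even when $\overline\alpha\ge\kappa$. Moreover, for every real algebraic number there is a feasible rational instance such that this number lies in the field generated by the entries of any attack with margin at least $\epsilon$.*

The proof, in Appendix F, forces the target's chain to pass through three layers. The two transition matrices between the layers must then form a nonnegative factorization of a given matrix.

An irreducible chain can be recovered from its exact mean hitting times by linear algebra (Kemeny and Snell, 1960). Our reduction shows that upper bounds on these times behave very differently.

**Corollary 1.** *Given a finite state set and rational upper bounds on the mean hitting times between some ordered pairs of states, deciding whether an irreducible Markov chain meets all the bounds is $\exists\mathbb R$-complete.*

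### 5.4 Discounted Rewards and Joint Attacks

Rakhsha et al. (2021) also treat a discount factor $\lambda<1$. A policy's score is then $(1-\lambda)$ times its expected discounted return from a given initial distribution. Their joint attack may change rewards as well as transitions. Its cost is the $\ell_p$-norm, over state-action pairs, of $C_r$ times the absolute reward change plus $C_p$ times the $\ell_1$ change in transitions.

**Corollary 2.** *For every fixed rational $\lambda\in(0,1)$, Theorems 3 and 4 hold for discounted scores. The upper bound of Theorem 1 and the guarantee of Theorem 2 hold with $\beta$ replaced by $1-\lambda+\lambda\delta\overline\alpha$ and $\gamma$ by $\lambda\gamma$, even if $\overline\alpha=0$.*

**Corollary 3.** *Fix $\delta\in(0,1)$, $p\in[1,\infty]$ and $C_r,C_p,c>0$. With unrestricted rewards, the minimum cost of a joint attack with a prescribed margin is NP-hard to approximate within a factor $2^{n^c}$.*

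Both corollaries are proved in Appendix G.

## 6. A Numerical Example

Consider the four-state environment of Rakhsha et al. (2020), with $\delta=10^{-4}$. Its rewards depend only on the state and equal $(R_0,\,0.5,\,0.5,\,-0.5)$. Let $D$ be their span. Label the states $u,x,y,t$, where $u$ has the lowest reward and $t$ the highest. Define $X$ as follows.

- Every non-target action leads to $u$.
- The target action moves $u$ to $x$ with probability $1/30$ and otherwise stays at $u$.
- It moves $x$ to $y$, and $y$ to $t$.
- It moves $t$ to $u$ with probability $1/500$ and otherwise stays at $t$.

Appendix G shows that this attack has margin at least $0.78D$. This exceeds $0.85$ whenever $|R_0|\ge0.6$. Their text does not state which $R_0$ produced the reported threshold of $0.85$. For $R_0=-2.5$, the value used in their online experiments, the true threshold is at least $2.34$.

## 7. Conclusion

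We determined how much of the best possible margin an efficient dynamics attack can guarantee in a mixing or discounted environment: its square, and no smaller power. Deciding whether a prescribed margin is attainable is as hard as solving real polynomial systems.

Several questions remain open. For average rewards, Theorem 2 needs $\overline\alpha>0$, and we have not optimized its dependence on $\beta$. The instances in Theorem 3 have exponentially small margins, so better guarantees may exist when $\epsilon^*$ is inverse polynomial. The reduction for Theorem 4 uses an unbounded number of actions.

## A. List of Appendices

- Appendix B discusses further related work.
- Appendix C collects background facts.
- Appendix D proves Theorems 1 and 2.
- Appendix E proves Theorem 3.
- Appendix F proves Theorem 4 and Corollary 1.
- Appendix G proves Corollaries 2 and 3 and verifies the example.

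## B. Additional Related Work

**Limits of poisoning.** Rangi et al. (2022) and Aguilar Escamilla et al. (2026) study when reward poisoning is possible. Banihashem et al. (2022) prove hardness of reward design when the designer chooses among many admissible policies. Our problem has one target and fixed rewards. Mohammadi et al. (2023) use the analogue of $\epsilon^*$ in their two-agent model and compute it by linear programming when the attacker cannot affect transitions.

**Contamination models.** The set of attacks is the contamination set of robust RL (Wang and Zou, 2021). Sending the free probability to a state of extreme value is standard there. It is also the sink-state construction of Rakhsha et al. (2020), on which Lemma 2 builds.

**Design of Markov chains.** Duan and Bullo (2020) survey hitting-time optimization. Completeness for $\exists\mathbb R$ is known for models whose input explicitly couples different transition probabilities (Chonev, 2019; Winkler et al., 2019). Here each row is chosen separately. The probabilistic reading of nonnegative factorizations appears in Cohen and Rothblum (1993). Their irrationality was shown by Chistikov et al. (2017) and independently by Shitov, whose universality theorem we use.

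## C. Background

For a policy $\pi$ in an ergodic MDP, the equations
$$Q^\pi(s,a)=R(s,a)-\rho^\pi+P(s,a)V^\pi,\qquad V^\pi(s)=Q^\pi(s,\pi(s))$$
determine $\rho^\pi$ uniquely and $V^\pi$ up to an additive constant (Puterman, 1994). For any two policies (Even-Dar et al., 2005),
$$\rho^\pi-\rho^{\pi'}=\sum_s\mu^{\pi'}(s)\big(V^\pi(s)-Q^\pi(s,\pi'(s))\big).\tag{2}$$
This gives (1). We also use Kac's formula: in an irreducible chain, the mean return time to $s$ is $1/\mu(s)$.

If $\alpha\ge\beta>0$, then $sp(Pf)\le(1-\beta)\,sp(f)$, where $Pf$ is a function of $(s,a)$ (Puterman, 1994, Proposition 6.6.1). Hence $sp(Q^\pi)\le1+(1-\beta)sp(Q^\pi)$, and
$$sp(V^\pi)\le sp(Q^\pi)\le1/\beta.\tag{3}$$

Below, $\rho,\mu,V,Q$ without superscripts refer to $\pi_\dagger$. We write $r(s)=R(s,\pi_\dagger(s))$, $K(s)=P(s,\pi_\dagger(s))$ and $X(s)=X(s,\pi_\dagger(s))$.

**Lemma 1.** *Let $\beta>0$. For every attack $P$ and every neighbor $\pi_\dagger\{s;a\}$:*

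1. *$\rho-\rho^{\pi_\dagger\{s;a\}}\le\mu(s)/\beta$.*
2. *$\mu^{s,a}(s)\le\mu(s)/\beta$.*
3. *If another attack $P'$ has action gaps $\Delta'$, then $|\Delta'(s,a)-\Delta(s,a)|\le sp((P'-P)V)/\beta$.*

*Proof.* Put $\pi=\pi_\dagger\{s;a\}$. By (2),
$$\rho^\pi-\rho=\mu(s)\big(Q^\pi(s,a)-Q^\pi(s,\pi_\dagger(s))\big).$$
Claim 1 follows from (3).

For claim 2, apply the same identity to the reward that is $1$ at $s$ and $0$ elsewhere. The left side becomes $\mu^{s,a}(s)-\mu(s)$. The difference of $Q$-values is at most $sp(PV^\pi)\le(1-\beta)/\beta$.

For claim 3, we follow the perturbation argument of Rakhsha et al. (2020). Up to a constant, $Q'-Q=(P'-P)V+P'(V'-V)$. Thus
$$sp(Q'-Q)\le sp((P'-P)V)+(1-\beta)sp(Q'-Q),$$
and $|\Delta'-\Delta|\le sp(Q'-Q)$. ∎

## D. Proofs for Attacks with a Guaranteed Margin (Section 4)

### D.1 Proof of Theorem 1

Some state has $\mu(s)\le1/n$, so Lemma 1 gives the upper bound.

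For the example, place the states on a cycle. The target action has reward $1$ and the other action has reward $0$. In $\overline P$, each action restarts at a uniform state with probability $\overline\alpha$. Otherwise the target action moves one step forward and the other action stays. The mixing coefficient is exactly $\overline\alpha$.

Lowering the restart probability to $\beta$ is an attack. The neighbor deviating at $s$ loses $\mu^{s,a}(s)$. It is at $s$ exactly when its last restart landed $d$ steps before $s$, for some $0\le d<n$, and at least $d$ steps have passed since. Hence
$$\mu^{s,a}(s)=\frac1n\sum_{d=0}^{n-1}(1-\beta)^d=\frac{1-(1-\beta)^n}{\beta n}.\qquad∎$$

### D.2 Optimizing the Action Gaps

**Lemma 2.** *If $\beta>0$ and $\epsilon^*>0$, one can compute in polynomial time an attack and numbers $0<d_s\le\Delta(s)$ such that*
$$Z:=\sum_s\frac1{d_s}\le\frac{4}{3\beta\epsilon^*}.$$

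*Proof.* For each ordered pair of states $(u,t)$, consider the polyhedron in the variables $(\rho,V,d)$ defined, for all $s$ and $a\ne\pi_\dagger(s)$, by
$$
\begin{aligned}
&0=V(u)\le V(s)\le V(t),\\
&0\le V(s)+\rho-r(s)-\delta\overline K(s)V\le\gamma V(t),\\
&d_s\le V(s)+\rho-R(s,a)-\delta\overline P(s,a)V.
\end{aligned}
$$
Every attack gives a point in one of these polyhedra, with $d_s=\Delta(s)$. To see this, normalize $\min V=0$ and let $u$ and $t$ minimize and maximize $V$.

Conversely, take a point in a polyhedron. Choose $X(s)$ as a mixture of $e_u$ and $e_t$ such that $\gamma X(s)V$ equals the middle expression in the second line. Set $X(s,a)=e_u$ for non-target actions. Then $(\rho,V)$ solves the equations of Appendix C for this attack, and $\Delta(s)\ge d_s$. In particular, $d_s\le1/\beta$ by (3).

For an optimal attack, (1) and Lemma 1 give $\Delta(s)\ge\beta\epsilon^*/\mu(s)$. So some polyhedron contains a point with $d>0$ and $\sum_s1/d_s\le1/(\beta\epsilon^*)$.

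It remains to minimize this sum within a factor $4/3$ on each polyhedron. Compute $c=\max\min_sd_s$ by linear programming, and discard the polyhedron if it is empty or $c\le0$. The minimum sum is at most $n/c$, so we may impose $d_s\ge c/n$.

Let $\psi$ be the maximum of the tangent lines to $1/x$ at the points $2^jc/n$, for $0\le j\le\lceil\log_2(n/(c\beta))\rceil$. There are polynomially many. The tangent at $y$ is $(2y-x)/y^2$, which is at least $3/(4x)$ on $[y/2,y]$. Thus $3/(4x)\le\psi(x)\le1/x$ on $[c/n,1/\beta]$. Minimizing $\sum_s\psi(d_s)$ is a linear program and gives the required approximation. We return the best solution over all $(u,t)$. ∎

### D.3 Proof of Theorem 2

Take $X$, $d$ and $Z$ from Lemma 2, and set
$$\nu(s)=\frac1{Zd_s},\qquad\zeta=\frac{\beta^2}{2Z}.$$
Then $\nu$ is a distribution, and $\zeta\le1$ because $Z\ge\beta$. Replace every row of $X$ by $(1-\zeta)X(s,a)+\zeta\nu$, and call the resulting attack $P'$.

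We have $(P'-P)V=\gamma\zeta(\nu V-XV)$, whose span is at most $\zeta/\beta$ by (3). By Lemma 1, each action gap changes by at most $\zeta/\beta^2=1/(2Z)\le d_s/2$. Hence $\Delta'(s,a)\ge d_s/2$.

Every row of $P'$ gives $s$ probability at least $\gamma\zeta\nu(s)$, so every stationary distribution does too. By (1), each neighbor loses at least
$$\gamma\zeta\nu(s)\frac{d_s}{2}=\frac{\gamma\beta^2}{4Z^2}\ge\frac{9}{64}\gamma\beta^4(\epsilon^*)^2.\qquad∎$$

## E. Proof for the Optimal Exponent: Theorem 3 (Section 5.2)

We use the following result. It follows from the PCP theorem (Arora et al., 1998), parallel repetition (Raz, 1998), and the graph construction of Feige et al. (1996).

> For every $\sigma>0$, given a graph whose vertices are partitioned into groups $G_1,\dots,G_L$, it is NP-hard to distinguish between (YES) some independent set meets every group, and (NO) every independent set meets at most $\sigma L$ groups.

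### E.1 Construction

Fix $\sigma\le\theta/6$ with $1/\sigma$ an integer. Fix $q>0$ such that $q^\sigma$ is rational and
$$q^\sigma\le\min\{\gamma/2,\ \delta/5\},\qquad q\le1-\kappa.$$
Since $1/\sigma\ge6$, we also have $q\le\delta\gamma/100$. Define
$$H_j=q^{L+2-j}\quad(0\le j\le L+1),\qquad\eta=H_0.$$

**States.** There is a state $h$ of level $0$. Each vertex in $G_j$ is a state of level $j$. Level $L+1$ consists of a top state $t$ and the *tests*. Each test $z$ has a weight vector $w_z$ and a threshold $\tau_z$.

- For each edge $\{v,v'\}$ with endpoints of levels $j,j'$, there is a test with $w_z=q^{j+1}e_v+q^{j'+1}e_{v'}$ and $\tau_z=2\eta$.
- One further test, the *guard*, has $w_z=qe_t$ and $\tau_z=q(1-H_2)$.

The total weight $|w_z|$ is at most $q$. Taking polynomially many disjoint copies of the graph, we may assume
$$n\le L^2,\qquad L\ge4/\sigma,\qquad 2^L\ge n/(\delta^2q).$$

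**Transitions.** Let $\nu=(1-\eta)e_h+\eta\cdot\mathrm{unif}$, where $\mathrm{unif}$ is uniform on $S$. At a test $z$, the target action has row $(1-|w_z|)\nu+w_z$. Every other row of $\overline P$ equals $\nu$. All rows dominate $(1-q)\nu$, so they are positive and $\overline\alpha\ge\kappa$.

**Rewards.** The target action has reward $r(s)$ and the other action has reward $b(s)$:

| State | $r(s)$ | $b(s)$ |
|---|---|---|
| $h$ | $H_0-\gamma H_1$ | $0$ |
| vertex of level $j$ | $H_j-\gamma H_{j+1}$ | $H_j/2$ |
| $t$ | $\delta$ | $1-2\eta$ |
| test $z$ | $-\delta\tau_z$ | $\gamma$ |

These lie in $[-1,1]$. We rescale them at the end.

**Value equations.** Given an attack, let $U$ be the target's value function, with its additive constant chosen so that $\delta\,\nu U=\rho$. Define the *excess* of a test by
$$E_z=\sum_xw_z(x)\big(U(x)-\nu U\big)-\tau_z .$$
Write $X'(s)$ for the row of $X$ at the non-target action. The equations of Appendix C become
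$$U(z)=\delta E_z+\gamma X(z)U\ \text{ for tests},\qquad U(s)=r(s)+\gamma X(s)U\ \text{ otherwise},\tag{4}$$
$$\Delta(s)=U(s)-b(s)-\gamma X'(s)U.\tag{5}$$
Conversely, any $U$ satisfying (4) is a value function of the target, with $\rho=\delta\,\nu U$.

### E.2 The YES Case

**Lemma 3.** *For every graph, $\epsilon^*>0$. In the YES case, $\epsilon^*\ge\eta^{1+\sigma}$.*

*Proof.* In the YES case, let $v_j\in G_j$ form an independent set, and put $v_0=h$. Prescribe
$$U(v_j)=H_j,\qquad U(v)=\gamma/2\ \text{ for other vertices},\qquad U(t)=1,\qquad U(z)=\gamma+2\eta .$$
The minimum is $U(h)=\eta$, the maximum is $U(t)=1$, and $\nu U\le2\eta$.

Every edge has an endpoint with value $\gamma/2$ and weight at least $q^{L+1}=\eta/q$. Its test therefore has $E_z\ge\gamma\eta/(2q)-3\eta$. The guard has $E_z=q(H_2-\nu U)\ge\eta/q-\eta$. In both cases,
$$2\eta/\delta\le E_z\le q.$$

Equation (4) prescribes the mean $X(s)U$ at each state, and we realize these means as follows.

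- At $v_j$ with $j<L$, the mean is $H_{j+1}$. Take $X(v_j)=e_{v_{j+1}}$.
- At $v_L$, the mean is $q$. Put weight $q/2$ on $\mathrm{unif}$. The remainder needs a mean in $[q/2,2q]\subset[\eta,1]$, which a mixture of $e_h$ and $e_t$ provides.
- At other vertices of level $j$, the mean is $1/2+H_{j+1}-H_j/\gamma$. At $t$ it is $1$, and at a test it is $1-(\delta E_z-2\eta)/\gamma$. These lie in $[1/2,1]$, so mixtures of $e_h$ and $e_t$ again suffice.

Set $X'(s)=e_h$ for all $s$. By (5), $\Delta(h)=\delta\eta$, and $\Delta(s)\ge\eta$ elsewhere.

Every row of the attack gives $h$ probability at least $\delta(1-q)(1-\eta)\ge\delta/2$. Consider the neighbor deviating at $s$. Follow the path $v_0,\dots,v_L,s$ until it first reaches $s$. This uses only target actions, so stationarity gives
$$\mu^{s,a}(s)\ge\frac\delta2\cdot\gamma^{L+1}\cdot\frac q{2n}.$$
By (1), the margin is at least
$$\eta\cdot\frac{\delta^2q\gamma^{L+1}}{4n}\ge\eta\,(\gamma/2)^{L+2}\ge\eta^{1+\sigma}.$$

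For an arbitrary graph, give every vertex the value $\gamma/2$, and realize the mean $H_1$ at $h$ by mixing $e_h$ and $e_t$. The same checks show that all action gaps are positive. Hence $\epsilon^*>0$. ∎

### E.3 The NO Case

**Lemma 4.** *In the NO case, $\epsilon^*\le\eta^{2-3\sigma}$.*

*Proof.* Take an optimal attack. Its action gaps are positive by Lemma 3 and (1).

*Step 1: restrictions on the values.* Since $b\ge0$, equation (5) at a minimizer of $U$ gives $\min U>\gamma\min U$. Thus $U>0$, and then $U(s)>b(s)$ for all $s$.

At a test, (4) gives $U(z)\le(\delta q+\gamma)\max U<\max U$. The maximum is therefore attained at another state. There $r\le\delta$, so $\max U\le\delta+\gamma\max U$, and $U\le1$. By (5),
$$\Delta(t)\le2\eta.\tag{6}$$

For every test, $\gamma<U(z)\le\delta E_z+\gamma$, so $E_z>0$. For the guard, this gives $\nu U\le H_2$.

Call a vertex of level $j$ *low* if $U(v)<H_{j+1}$. Since $q^{j+1}H_{j+1}=\eta$, an edge with two low endpoints would have $E_z<0$. So the low vertices form an independent set. Call a level $j\in\{1,\dots,L\}$ *broken* if it has no low vertex. At least $(1-\sigma)L$ levels are broken.

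*Step 2: a broken level passes little probability.* Let $K'$ and $\mu'$ be the kernel and stationary distribution of the neighbor deviating at $t$. Define
$$x_j=\mu'(\text{states of level}\ge j),\qquad y_j=q^{j-1}+\sum_{0\le i<j}q^{j-i}x_i .$$
Fix a broken level $j$. Put $H=H_{j+1}/2$ and $\phi=\min\{U,H\}$.

Every state $s$ of level at least $j$ has $\phi(s)=H$. At level $j$ this holds because the level is broken, and at higher levels because $U>b\ge H$. Every row of $K'$ dominates $(\delta/2)\nu$, so for these states
$$K'(s)\phi\le\tfrac\delta2\,\nu\phi+\big(1-\tfrac\delta2\big)H\le\phi(s)+H_2-\tfrac\delta4H_{j+1}.$$

For a state $s$ of level $i<j$, we claim that
$$K'(s)\phi\le\phi(s)+H_2+H_{i+1}.$$
This is immediate if $\phi(s)=H$. Otherwise $\phi(s)=U(s)$, and (4) gives
$$K'(s)\phi\le\delta\,\nu U+\gamma X(s)U=\delta\,\nu U+\phi(s)-r(s).$$
The claim follows from $-r(s)\le H_{i+1}$.

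Average these inequalities under $\mu'$ and use $\mu'K'=\mu'$:
$$\tfrac\delta4H_{j+1}x_j\le H_2+\sum_{i<j}x_iH_{i+1}=H_{j+1}y_j .$$
Hence $x_j\le4y_j/\delta$ at every broken level.

*Step 3: the losses multiply.* Let $f_j=x_j+y_j$. Then $f_0\le2/q$ and $y_j=qf_{j-1}$. At a broken level,
$$f_j\le(5q/\delta)f_{j-1}\le q^{1-\sigma}f_{j-1}.$$
At any other level, $x_j\le x_{j-1}$ gives $f_j\le2f_{j-1}\le q^{-\sigma}f_{j-1}$. Therefore
$$\mu'(t)\le f_L\le2q^{(1-2\sigma)L-1}.$$
By (1) and (6), the margin is at most $\eta\,q^{(1-2\sigma)L-2}$. Since $\sigma L\ge4$, we have $(1-2\sigma)L-2\ge(1-3\sigma)(L+2)$, which proves the lemma. ∎

**Proof of Theorem 3.** Replace each reward $R$ by $(R+1)/2$, which halves all margins. Set $\epsilon=\eta^{1+\sigma}/2$. It is rational and at most $2^{-L}\le2^{-\sqrt n}$. In the YES case, $\epsilon^*\ge\epsilon$. In the NO case, using $\eta^\sigma\le1/2$ and $(1+\sigma)(2-\theta)\le2-4\sigma$,
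$$0<\epsilon^*\le\eta^{2-3\sigma}/2\le\eta^{2-4\sigma}/4\le\epsilon^{2-\theta}.$$
All numbers in the construction have polynomially many bits. ∎

## F. Proofs for a Prescribed Margin: Theorem 4 and Corollary 1 (Section 5.3)

A *factorization of size $k$* of a nonnegative matrix writes it as a sum of $k$ nonnegative matrices of rank at most one. We use two consequences of the universality theorem of Shitov (2016); see his Theorem 2 and the proof of his Corollary 3.

> Deciding whether a rational nonnegative matrix $M$ has a real factorization of a given size $k$ is $\exists\mathbb R$-complete. For every real algebraic number, there is a rational pair $(M,k)$ that has such a factorization, and for which the number lies in the field generated by the entries of every such factorization.

Let $M$ have row set $I$ and column set $J$. After deleting zero rows and rescaling, we may assume that its rows sum to one. We may also assume $1\le k\le|J|$. Sections F.1 and F.2 allow $\delta=\kappa=0$.

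### F.1 Factorizations with Prescribed Marginals

Define disjoint layers
$$S_1=I\cup\{i_0\},\qquad S_2=[k]\cup\{b_0\},\qquad S_3=J\cup\{j_0\},$$
and put $c=|S_3|$. Define a positive distribution $p_\ell$ on each layer. The distribution $p_3$ is uniform, $p_2(b)=1/(kc)$ for $b\in[k]$, and $p_1(i)=1/(kc|I|)$ for $i\in I$. The remaining mass lies on $b_0$ and $i_0$.

**Lemma 5.** *$M$ has a factorization of size $k$ if and only if there are stochastic matrices $W$ from $S_1$ to $S_2$ and $Y$ from $S_2$ to $S_3$ with*
$$p_1W=p_2,\qquad p_2Y=p_3,\qquad(WY)(i,j)\ge M(i,j)\quad(i\in I,\ j\in J).$$
*Submatrices of any such $W$ and $Y$ give a factorization.*

*Proof.* Given a factorization, rescale it to $M=WY$ with stochastic matrices indexed by $I\times[k]$ and $[k]\times J$. Add zero columns for $b_0$ and $j_0$. Define the new rows by
$$p_1(i_0)W(i_0,\cdot)=p_2-\sum_{i\in I}p_1(i)W(i,\cdot),\qquad p_2(b_0)Y(b_0,\cdot)=p_3-\sum_{b\in[k]}p_2(b)Y(b,\cdot).$$
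They are nonnegative because $p_1(I)=1/(kc)$ and $p_2([k])=1/c$, and they sum to one.

Conversely, the rows of $M$ sum to one, so the inequalities are equalities and $(WY)(i,j_0)=0$ for $i\in I$. Since $p_3(j_0)>0$, some $b\in S_2$ has $Y(b,j_0)>0$. Then $W(i,b)=0$ for all $i\in I$. Deleting $b$, $i_0$ and $j_0$ leaves a factorization of size $k$. ∎

### F.2 Forcing Layers through Hitting Times

Let $S=\{h\}\cup S_1\cup S_2\cup S_3$ and $\bar p=(p_1+p_2+p_3)/3$. Set
$$\overline K(h)=\kappa e_h+(1-\kappa)\bar p,\qquad\overline K(s)=e_h\quad(s\ne h).$$
We consider irreducible chains $K=\delta\overline K+\gamma X$. Let $T(x,s)$ be their mean hitting times, with $T(s,s)=0$.

Call $X$ *layered* if:

- $X(h)=p_1$;
- $X$ maps $S_1$ to $S_2$ by a matrix $W$ with $p_1W=p_2$;
- $X$ maps $S_2$ to $S_3$ by a matrix $Y$ with $p_2Y=p_3$;
- $X$ maps $S_3$ to $h$.

Put $\xi=\delta(1-\kappa)$ and $\omega=\xi/20$. Define $g(h)=0$ and $g=g_\ell$ on $S_\ell$, where
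$$g_3=1,\qquad g_2=1+\gamma,\qquad g_1=1+\gamma+\gamma^2.$$
Let $N_0=1$ and $N_\ell=\gamma N_{\ell-1}+\xi/3$, and put $N=N_0+N_1+N_2+N_3$. The recursion gives
$$N=1+\gamma g_1+\xi\,\bar pg\le4,\qquad\delta\kappa+\delta(N-1)+\gamma N_3=1.\tag{7}$$
Define the distribution $\mu^\circ$ by $\mu^\circ(h)=1/N$ and $\mu^\circ(x)=N_\ell\,p_\ell(x)/N$ for $x\in S_\ell$. For each $x\ne h$, impose
$$T(h,x)\le1/\mu^\circ(x)-g(x),\tag{C1}$$
$$\big((1-\omega)e_x+\omega\bar p\big)\big(T(\cdot,h)-g\big)\le0.\tag{C2}$$

**Lemma 6.** *$K$ is irreducible and satisfies (C1) and (C2) if and only if $X$ is layered. In that case $T(\cdot,h)=g$, and (C1) holds with equality.*

*Proof.* Suppose $X$ is layered. The recursion for $N_\ell$ and (7) show that $\mu^\circ$ is stationary. It is positive and every state reaches $h$, so $K$ is irreducible. A first-step calculation gives $T(\cdot,h)=g$. Every return to $x\ne h$ passes through $h$, so $T(x,h)+T(h,x)=1/\mu^\circ(x)$. Both constraints therefore hold with equality.

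Conversely, suppose $K$ is irreducible and satisfies the constraints. Let $\mu$ be its stationary distribution, and put $D=T(\cdot,h)-g$. Averaging (C2) over $x\sim\bar p$ gives $\bar pD\le0$. Set $y=-\xi\,\bar pD/19\ge0$. Since $\omega/(1-\omega)\le\xi/19$, constraint (C2) gives $D\le y$.

By Kac's formula, (7) and (C1),
$$\frac1{\mu(h)}=1+\xi\,\bar p(g+D)+\gamma X(h)(g+D)\le N-18y,$$
$$\frac1{\mu(x)}\le T(x,h)+T(h,x)\le\frac1{\mu^\circ(x)}+D(x)\qquad(x\ne h).\tag{8}$$
Convexity of the reciprocal and $N\le4$ now give
$$\mu(h)\ge\mu^\circ(h)+\tfrac{18}{16}y,\qquad\mu(x)\ge\mu^\circ(x)-y\,\mu^\circ(x)^2.$$
Summing yields $1\ge1+y/8$, so $y=0$. Hence $D\le0$ and $\mu=\mu^\circ$, and (8) forces $D=0$.

It follows that $X(h)g=g_1$, and $g(x)=1+\gamma X(x)g$ for $x\ne h$. These equations determine the supports.

1. The row $X(h)$ is supported on $S_1$, where $g$ is maximal. Rows in $S_3$ have $X(x)g=0$, so they equal $e_h$.
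2. By the second identity in (7), $\delta\overline K$ and the rows in $S_3$ supply all the stationary flow into $h$. So no other row of $X$ has mass on $h$.
3. Rows in $S_2$ have $X(x)g=g_3$ and avoid $h$. They are therefore supported on $S_3$.
4. Since $N_3=\gamma N_2+\xi/3$, these rows and $\delta\overline K$ supply all the flow into $S_3$. Rows in $S_1$ thus avoid both $h$ and $S_3$. They have $X(x)g=g_2$, so they are supported on $S_2$.

Finally, stationarity at the individual states of the three layers gives $X(h)=p_1$, $p_1W=p_2$ and $p_2Y=p_3$. ∎

For $i\in I$ and $j\in J$, add the constraint
$$\kappa T(h,j)+(1-\kappa)T(i,j)\le\frac1{\mu^\circ(j)}-1+(1-\kappa)\Big(g_1-\frac{\gamma^2M(i,j)}{\mu^\circ(j)}\Big).\tag{C3}$$

**Lemma 7.** *Some irreducible $K=\delta\overline K+\gamma X$ satisfies (C1)–(C3) if and only if $M$ has a factorization of size $k$. Any such $K$ yields a factorization over the field generated by its entries.*

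*Proof.* By Lemma 6, we may restrict attention to layered $X$. From $i$, the chain reaches $j$ before $h$ with probability $\gamma^2(WY)(i,j)$. The strong Markov property gives
$$T(i,h)+T(h,j)=T(i,j)+\gamma^2(WY)(i,j)\,\big(T(j,h)+T(h,j)\big).$$
Here $T(i,h)=g_1$, $T(j,h)=1$ and $T(h,j)=1/\mu^\circ(j)-1$. Substituting shows that (C3) is equivalent to $(WY)(i,j)\ge M(i,j)$. Now apply Lemma 5. ∎

### F.3 Proof of Theorem 4

For membership in $\exists\mathbb R$, take as variables $P$ and the stationary distributions of the target and its neighbors. Admissibility, stationarity and the margin conditions form a system of polynomial size and degree two.

For hardness, write each of (C1)–(C3) as
$$p\,T(\cdot,s)\le w,$$
where $p$ is a distribution with $p\ge\kappa e_h$. In (C1), $s=x$ and $p=e_h$. In (C3), $s=j$ and $p=\kappa e_h+(1-\kappa)e_i$. In (C2), $s=h$; we multiply the constraint by $1-\kappa$ and add $\kappa T(h,h)=0$.

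Each $w$ is rational and nonnegative. For (C1) and (C2) this follows from the equality case in Lemma 6, since a layered $X$ exists (take $W$ and $Y$ of rank one). For (C3) it follows from $\gamma^2M(i,j)\le1\le g_1$.

Let $\epsilon=1/(1+\delta\max w)$. Give the target action reward $1$ and row $\overline K(s)$ at every state. For each constraint, add an action $a$ at its state $s$ with
$$\overline P(s,a)=p,\qquad R(s,a)=1-\epsilon(1+\delta w)\in[0,1].$$
Duplicate non-target actions until all states have equally many. Every row gives $h$ probability at least $\kappa$, and every row at $h$ has full support. Thus every policy is irreducible and aperiodic, and $\overline\alpha\ge\kappa$.

The neighbor $\pi_\dagger\{s;a\}$ follows $K$ outside $s$. As in Rakhsha et al. (2020), Kac's formula gives $\mu^{s,a}(s)=1/(1+P(s,a)T(\cdot,s))$. The neighbor therefore loses
$$\epsilon\cdot\frac{1+\delta w}{1+\delta\,p\,T(\cdot,s)+\gamma X(s,a)T(\cdot,s)}.$$
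If this is at least $\epsilon$, then $p\,T(\cdot,s)\le w$. Conversely, if the constraint holds, the choice $X(s,a)=e_s$ makes the loss at least $\epsilon$.

Hence $\epsilon^*\ge\epsilon$ exactly when some $K$ satisfies (C1)–(C3), and every successful attack contains such a $K$. Lemma 7 and Shitov's results prove both claims. ∎

### F.4 Proof of Corollary 1

Set $\delta=\kappa=0$. Then $K=X$ is unrestricted, $\omega=0$, and each of (C1)–(C3) bounds a single hitting time. Lemma 7 gives hardness.

For membership, use variables $K$ and $T$ with $T(s,s)=0$ and $T(x,s)=1+K(x)T(\cdot,s)$ for $x\ne s$. These equations have no solution if some closed class avoids $s$, as one sees at a minimizer of $T(\cdot,s)$ on that class. They therefore force irreducibility, and then they determine the hitting times. ∎

## G. Proofs for Extensions and the Example (Sections 5.4 and 6)

**Proof of Corollary 2.** Let $d_0$ be the initial distribution. By the Bellman flow equations, the discounted score under $P$ is the average reward under $(1-\lambda)d_0+\lambda P$. As $P$ ranges over attacks, these kernels range over the attacks with parameter $\delta'=1-\lambda\gamma$ on
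$$\overline P'=\frac{(1-\lambda)d_0+\lambda\delta\overline P}{\delta'}.$$
The mixing coefficient of $\overline P'$, multiplied by $\delta'$, is $1-\lambda+\lambda\delta\overline\alpha$. This transfers the bound of Theorem 1 and the algorithm of Theorem 2.

For hardness, construct $\overline P'$ as in Appendix E or F, with parameter $\delta'$ and a rational $\kappa'<1$ satisfying $\delta'\kappa'>1-\lambda+\lambda\delta\kappa$. All its rows dominate $\kappa'd_0$, where $d_0=\nu$ or $d_0=e_h$, respectively. Solving the displayed equation for $\overline P$ gives a kernel with the same support whose rows dominate $\kappa d_0$. Its discounted problem has the same $\epsilon^*$, and the correspondence between attacks is a rational affine map. ∎

**Proof of Corollary 3.** Apply Theorem 3 with $\theta=1/2$, so that $\epsilon^*\le\epsilon/2$ in the NO case. Multiply all rewards by $\Lambda/\epsilon$ and prescribe the margin $\Lambda$.

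In the YES case, changing transitions suffices and costs at most $4nC_p$. In the NO case, changing transitions gives margin at most $\Lambda/2$. Changing every reward by at most $\zeta$ adds at most $2\zeta$ to the margin, so the cost is at least $C_r\Lambda/4$. A value of $\Lambda$ with polynomially many bits makes the ratio exceed $2^{n^c}$. ∎

**Verification of the example.** Fix a policy and a state $v$. Let $f$ be the mean hitting time of $v$ under that policy's rows of $X$, assumed finite. Then $Xf-f=-1$ outside $v$. Averaging $Pf-f$ under the policy's stationary distribution $\mu$ gives
$$1-\mu(v)\le(Xf)(v)+\frac\delta\gamma\max f.$$

For the target, take $v=t$. Then $\max f=32$ and $(Xf)(t)=32/500$, so $1-\mu(t)<0.068$. For any neighbor, take $v=u$. Then $\max f\le502$ and $(Xf)(u)\le3/30$, so $1-\mu(u)<0.151$. Every neighbor therefore loses at least $(1-0.068-0.151)D>0.78D$. ∎
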